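\documentclass{elsarticle}

\usepackage{hyperref}
\usepackage{mathptmx}
\usepackage{latexsym}
\usepackage{amsmath,amssymb}

\newcommand{\Y}{\mathbb{Y}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cl}{\mathit{cl}}
\newcommand{\pos}{\mathit{pos}}
\newcommand{\dn}{{\downarrow}}
\newcommand{\abs}[1]{| #1 |}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\begin{frontmatter}

\title{On ordering for substitutability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Croitoru and Mehlhorn~\cite{CM} test in time $O(|U|^2\cdot N^2)$ whether a strict preference list of $N$ subsets of $U$ is substitutable. They observe that a coherent substitutable list is closed under taking subsets. We ask which subset-closed families can be ordered into such a list. For sets of size at most two, these are the families whose missing pairs (of alternatives that occur) form a comparability graph with no induced cycle of length five or more, and an order can be found in time $O(|U|^4)$. For sets of size at most three, the question is NP-complete. For sets of unrestricted size, there is a constant $c$ such that the Exponential Time Hypothesis excludes running time $2^{O(N/\log^c N)}$. Under this hypothesis, trying all $N!$ orders is therefore optimal up to a polylogarithmic factor in the exponent.
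\end{abstract}

\end{frontmatter}

Let $U$ be a finite set of alternatives. A \emph{choice function} $f$ selects a subset $f(A)$ from each $A\subseteq U$. The elements of $A-f(A)$ are \emph{rejected} from $A$, and $A$ is a \emph{fixed set} if $f(A)=A$. We consider two conditions on $f$:
\begin{align*}
(\mathit{substitutability})&:\quad \text{an element rejected from $A$ is rejected from every superset of $A$;}\\
(\mathit{outcast})&:\quad \text{deleting rejected elements from $A$ does not change $f(A)$.}
\end{align*}
A function with both properties is \emph{path independent}~\cite{Plott,AM}. We abbreviate $A\cup\{x\}$ and $A-\{x\}$ to $A+x$ and $A-x$.

A \emph{preference list} $\Y$ is a sequence of distinct subsets of $U$ that ends with $\emptyset$. It selects from $A$ its earliest member $f_{\Y}(A)$ inside $A$, and it is called substitutable if $f_{\Y}$ is. The list is \emph{coherent} if no member precedes one of its proper supersets. This says that every member is selected from some set.

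Croitoru and Mehlhorn~\cite{CM}, improving on~\cite{HIK,ABH}, test a list of length $N$ for coherence and substitutability in time $O(|U|^2N^2)$. One step of their test ignores the order of the list. By their Lemma~3, the members of a coherent substitutable list form a \emph{complete} family, that is, a non-empty family closed under taking subsets. If this step fails, no rearrangement can help. What else does substitutability demand of the members alone?

Call a complete family $\F$ \emph{orderable} if its members can be arranged into a coherent substitutable list. One may think of $\F$ as the teams that an employer is able to hire. The question is whether the teams can be ranked substitutably without giving up any of them. We assume that $\F$ is given by an enumeration of its $N$ members. Alternatives that occur in no member are irrelevant, so we also assume that $\F$ contains all singletons.

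For example, the family $\{\emptyset,\{a\},\{b\},\{c\},\{a,c\}\}$ is orderable, as witnessed by the list $(\{a,c\},\{a\},\{c\},\{b\},\emptyset)$. Moving $\{b\}$ to the second place would destroy substitutability. The \emph{pentagon family} consists of the sets of vertices of a five-cycle that contain no two adjacent vertices. We will see shortly that it is not orderable.

We characterize the orderable families with members of size at most two (Theorem~\ref{thm:two}) and prove NP-completeness for members of size at most three (Theorem~\ref{thm:three}). For members of unrestricted size, we show that exhaustive search is nearly optimal under the Exponential Time Hypothesis (Theorem~\ref{thm:eth}).

The first two lemmas are known in substance, and we prove them for convenience. The first rests on Koshevoy's correspondence between path independent functions and convex geometries~\cite{Koshevoy}; see also~\cite{Yang}. The second belongs to the theory of rooted circuits~\cite{KL,Dietrich}.

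\begin{lemma}\label{lem:list}
$\F$ is orderable if and only if it is the family of fixed sets of a path independent choice function.
\end{lemma}
\textit{Proof.} If $\Y$ is coherent, then $f_{\Y}$ satisfies outcast and its fixed sets are the members of $\Y$ \cite[Lemmas 1 and 2]{CM}. This gives one direction.

For the other, let $f$ be path independent with fixed sets $\F$. By outcast, all values of $f$ lie in $\F$. Put $\cl(A)=A\cup\{x\in U-A : x\notin f(A+x)\}$. Substitutability shows that $\cl$ is monotone. It also shows that all elements of $\cl(A)-A$ are rejected from $\cl(A)$, and so $f(\cl(A))=f(A)$. Moreover $A\subseteq\cl(f(A))$, because $f(f(A)+x)=f(A)$ for all $x\in A$.

Sort the members $X$ of $\F$ by non-increasing $\abs{\cl(X)}$. Let $X=f(A)$, and let $Y\neq X$ be another member contained in $A$. Then
\[ \cl(Y)\subseteq\cl(A)\subseteq\cl(f(\cl(A)))=\cl(X). \]
Equality of the two ends would give $Y=f(\cl(Y))=f(\cl(X))=X$. So $X$ precedes $Y$, and the list induces $f$. The case $A=X$ shows that the list is coherent. \hfill $\Box$

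\vskip0.2cm
A \emph{conflict} of $\F$ is an inclusion-minimal subset of $U$ that is not in $\F$.

\begin{lemma}\label{lem:root}
Let $f$ be path independent with fixed sets $\F$. Exactly one element is rejected from each conflict; call it the \emph{root} of the conflict. If $C$ and $C'$ are conflicts, $x\in C\cap C'$, and $(C\cup C')-x\in\F$, then $x$ is the root of both or of neither.
\end{lemma}
\textit{Proof.} A conflict $C$ is not fixed, so some $r$ is rejected from it. Then $f(C)=f(C-r)=C-r$. If $x$ is the root of $C$, it is rejected from $C\cup C'$, and so $f(C\cup C')=(C\cup C')-x$. By substitutability, no element other than $x$ is rejected from $C'$. \hfill $\Box$

\vskip0.2cm
The conflicts of the pentagon family are the five edges of the cycle. If the family were orderable, each vertex would be the root of zero or two of them. This is impossible, since five is odd.

We turn to families whose members have at most two elements. The \emph{conflict graph} $G$ of $\F$ has vertex set $U$, and its edges are the pairs not in $\F$. Recall that $G$ is a \emph{comparability graph} if its edges are the comparable pairs of a strict partial order. A cycle is \emph{long} if it has at least five vertices.

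\begin{lemma}\label{lem:necessary}
If $\F$ is orderable, then $G$ is a comparability graph. If in addition all members of $\F$ have size at most two, then $G$ has no long induced cycle.
\end{lemma}
\textit{Proof.} Take $f$ from Lemma~\ref{lem:list}, and write $x>y$ if $\{x,y\}$ is a conflict with root $y$. If $x>y>z$, then $y$ and $z$ are rejected from $\{x,y,z\}$. Outcast gives $f(\{x,z\})=f(\{x,y,z\})=f(\{x\})=\{x\}$, and so $x>z$. Thus $>$ is a strict partial order with comparability graph $G$.

Consider a long induced cycle. By transitivity, its vertices are alternately below and above both of their neighbors. In particular, its length is at least six. Let $B$ be the set of its low vertices. Since singletons are fixed, outcast implies $f(B)\ne\emptyset$. Pick $b\in f(B)$, and let $b',a',b,a'',b''$ be consecutive vertices of the cycle.

Both $b'$ and $b$ are rejected from $\{a',b',b,b''\}$, and $a'$ is not adjacent to $b''$. So the choice from this set is $\{a',b''\}$. It follows that $b''$ is selected from $\{b',b,b''\}$. By symmetry, so is $b'$. So is $b$, because $b\in f(B)$. Hence $\F$ has a member of size three. \hfill $\Box$

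\vskip0.2cm
For the converse, fix any strict partial order $>$ with comparability graph $G$, and let $\dn y=\{x\in U: x\le y\}$. An element $m$ of $P\subseteq U$ is \emph{removable} in $P$ if it is maximal in $P$ and the sets $P\cap\dn y$, for $y\in U$ with $y\ge m$, form a chain under inclusion.

We use the following theorem of Brouwer and Kolen~\cite{BK}; another proof is in~\cite{BB}. Let $\mathcal H$ be a family of subsets of a non-empty finite set $P$. Suppose that for no $k\ge3$ are there distinct $x_1,\dots,x_k\in P$ and sets $H_1,\dots,H_k\in\mathcal H$ with
\begin{equation}\label{eq:cycle}
H_i\cap\{x_1,\dots,x_k\}=\{x_i,x_{i+1}\}\qquad\text{for all $i$ modulo $k$.}
\end{equation}
Then there is an $x\in P$ such that the sets of $\mathcal H$ containing $x$ form a chain.

\begin{lemma}\label{lem:removable}
If $G$ has no long induced cycle, then every non-empty $P\subseteq U$ has a removable element.
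\end{lemma}
\textit{Proof.} Let $\mathcal H=\{P\cap\dn y: y\in U\}$, and suppose that (\ref{eq:cycle}) holds with $H_i=P\cap\dn y_i$. The $x_i$ are pairwise incomparable, because $x_i<x_j$ would put $x_i$ into $H_{j-1}\cap H_j$. The $y_i$ are distinct and pairwise incomparable, because no $H_i$ contains another. Also $y_i\le x_j$ is impossible, as it would imply $x_i,x_{i+1}\le x_j$. Thus $x_1,y_1,\dots,x_k,y_k$ is a long induced cycle, a contradiction.

So the sets of $\mathcal H$ containing some $x\in P$ form a chain. Let $m\ge x$ be maximal in $P$. Every set of $\mathcal H$ that contains $m$ contains $x$, and hence $m$ is removable. \hfill $\Box$

\vskip0.2cm
We now build a choice function by inserting one alternative at a time. A path independent function $f$ on $P\subseteq U$ is \emph{good} if
\begin{itemize}
\item[(a)] $1\le\abs{f(A)}\le2$ for all non-empty $A\subseteq P$,
\item[(b)] $f(\{x,y\})=\{x\}$ for all $x,y\in P$ with $x>y$, and
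\item[(c)] $A\not\subseteq\dn y$ implies $f(A)\not\subseteq\dn y$, for all $A\subseteq P$ and all $y\in U$.
\end{itemize}
Condition (c) also refers to the alternatives $y$ that have not been inserted yet. This is what keeps their insertion possible.

\begin{lemma}\label{lem:extend}
If $m$ is removable in $P$, then every good function $f$ on $P-m$ extends to a good function on $P$.
\end{lemma}
\textit{Proof.} Start with $Q_1=P-m$. As long as $Q_j\not\subseteq\dn m$, pick $z_j\in f(Q_j)$ such that
\begin{equation}\label{eq:pick}
z_j\notin\dn y\quad\text{for every $y\ge m$ with $Q_j\not\subseteq\dn y$,}
\end{equation}
and put $Q_{j+1}=Q_j-z_j$. Such a $z_j$ exists: the sets $P\cap\dn y$ in question form a chain, and we apply (c) to a $y$ giving the largest of them. The case $y=m$ of (\ref{eq:pick}) shows that $z_1,z_2,\dots$ is an enumeration of $P-\dn m$. For $A\subseteq P$ with $m\in A$, define
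\begin{equation}\label{eq:extend}
f(A)=\begin{cases}\{m\}&\text{if $A\subseteq\dn m$,}\\ \{m,z_j\}&\text{otherwise, where $j$ is least with $z_j\in A$.}\end{cases}
\end{equation}
In the second case, $A-m\subseteq Q_j$.

Outcast and (a) are immediate, and (b) holds because $m$ is maximal in $P$. For substitutability, note that $m$ is never rejected. Let $f(A)=\{m,z_j\}$ and $z_j\in A'\subseteq A$. If $m\in A'$, then $z_j\in f(A')$ by (\ref{eq:extend}). If $m\notin A'$, then $A'\subseteq Q_j$, and $z_j\in f(Q_j)$ implies $z_j\in f(A')$.

For (c), let $m\in A\not\subseteq\dn y$. If $m\notin\dn y$, we are done. Otherwise $\dn m\subseteq\dn y$, so the second case of (\ref{eq:extend}) applies. Then $Q_j\supseteq A-m$ is not contained in $\dn y$, and $z_j\notin\dn y$ by (\ref{eq:pick}). \hfill $\Box$

\begin{figure}[t]
\hrule\smallskip
\begin{tabbing}
\quad\=\quad\=\quad\=\kill
\textbf{1. Orientation}\\
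\>\textbf{if} $G$ is not a comparability graph \textbf{then return} NOT ORDERABLE;\\
\>compute a strict partial order $>$ with comparability graph $G$;\\[4pt]
\textbf{2. Removal}\\
\>$P:=U$;\\
\>\textbf{for} $i:=\abs{U}$ \textbf{downto} $1$ \textbf{do}\\
\>\>\textbf{if} $P$ has no removable element \textbf{then return} NOT ORDERABLE;\\
\>\>$m_i:=$ a removable element of $P$; \ $P:=P-m_i$;\\[4pt]
\textbf{3. Insertion}\\
\>\textbf{for} $i:=1$ \textbf{to} $\abs{U}$ \textbf{do}\\
\>\>extend $f$ to $\{m_1,\dots,m_i\}$ by storing the sequence $z_1,z_2,\dots$ of Lemma~\ref{lem:extend};\\
\>\textbf{return} the members $X$ of $\F$, sorted by non-increasing $\abs{\cl(X)}$
\end{tabbing}
\hrule
\caption{\textbf{Ordering a family whose members have at most two elements}}\label{fig:order}
\end{figure}

\begin{theorem}\label{thm:two}
Let $\F$ be a complete family that contains all singletons and whose members have size at most two. Then $\F$ is orderable if and only if its conflict graph is a comparability graph with no induced cycle of length five or more. The algorithm of Figure~\ref{fig:order} decides this, and finds an order if there is one, in time $O(\abs{U}^4)$.
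\end{theorem}
\textit{Proof.} The condition is necessary by Lemma~\ref{lem:necessary}. If it holds, the algorithm reaches its third phase by Lemma~\ref{lem:removable}. Whenever this phase is reached, Lemma~\ref{lem:extend} yields a good function $f$ on $U$, starting from $f(\emptyset)=\emptyset$. By (a), singletons are fixed and sets of size three or more are not. By (b), comparable pairs are not fixed. An incomparable pair $\{x,y\}$ is fixed, by (c) applied to $\dn x$ and to $\dn y$. So the fixed sets of $f$ are the members of $\F$, and the output is correct by the proof of Lemma~\ref{lem:list}.

Let $n=\abs{U}$. The first phase takes time $O(n^3)$~\cite{Golumbic}. In each round of the second phase, we compute all inclusions among the sets $P\cap\dn y$ and test all elements for removability in time $O(n^3)$. To evaluate $f(A)$, we take the $m_i\in A$ of largest index and scan its sequence, in time $O(n)$. The third phase finds $O(n^2)$ elements $z_j$, each in time $O(n^2)$. It then needs $Nn=O(n^3)$ evaluations for the sets $\cl(X)$. \hfill $\Box$

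\vskip0.2cm
With members of size three, Lemma~\ref{lem:root} lets the roots of conflicts encode a truth assignment. The main task is the reverse step. The roots only prescribe the choices from small sets, and these choices must be extended to all sets without ever selecting a fourth element.

\begin{theorem}\label{thm:three}
It is NP-complete to decide whether a complete family is orderable, even if all its members have size at most three.
\end{theorem}
\textit{Proof.} The problem is in NP, since an order can be checked with the algorithm of~\cite{CM}. We reduce from positive one-in-three satisfiability, which is NP-complete~\cite{Schaefer}. An instance has a set $T$ of variables and a collection of three-element subsets of $T$, called clauses. A solution makes exactly one variable of each clause true.

We may assume that two clauses share at most one variable. To achieve this, give every occurrence of a variable its own copy. For each two consecutive copies $x$ and $x'$, fill a $3\times3$ array, except for one corner, with eight new variables. Add the three rows as clauses, with $x$ in the corner, and the three columns, with $x'$ in the corner. Counting true entries shows that these clauses force $x=x'$. Permutation matrices show that both common values are possible.

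Let $U$ consist of the variables $v\in T$ and a partner $\bar v$ for each of them. Let $\F$ consist of the sets of size at most three that are not clauses and contain no pair $\{v,\bar v\}$. This family is complete and can be enumerated in polynomial time.

Suppose that $\F$ is orderable, and take $f$ from Lemma~\ref{lem:list}. The clauses and the pairs $\{v,\bar v\}$ are conflicts. Make $v$ true if it is the root of $\{v,\bar v\}$. For a clause $C$ containing $v$, we have $C-v+\bar v\in\F$. By Lemma~\ref{lem:root}, $v$ is true if and only if it is the root of $C$. So we have a solution.

Now suppose that there is a solution, with true variables $R$ and false variables $S$. We construct a path independent function with fixed sets $\F$ in three steps.

The first step is a choice function $h$ on $T$. Order $S$ arbitrarily, and identify $R$ with the integers $1,\dots,\abs{R}$. For distinct $y,z\in S$, let $p(y,z)\in R$ be the third variable of the clause containing $y$ and $z$. Put $p(y,z)=0$ if there is no such clause. From $B\subseteq T$, the function $h$ selects the first three elements of $B\cap S$, or all of them if there are fewer. It also selects the following elements of $B\cap R$, as far as they exist:
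\begin{center}
\begin{tabular}{ll}
if $\abs{B\cap S}\ge3$: & none;\\
if $B\cap S=\{y,z\}$, $y\ne z$: & the one farthest from $p(y,z)$, the smaller in case of a tie;\\
if $\abs{B\cap S}=1$: & the smallest and the largest;\\
if $B\cap S=\emptyset$: & the two smallest and the largest.
\end{tabular}
\end{center}
The choice from $S$ is path independent, and for fixed $B\cap S$ so is the choice from $R$. Deleting rejected elements does not change which rule applies, so $h$ satisfies outcast. Deleting arbitrary elements keeps the rule or leads to a later line of the table. From any given subset of $R$, a later line selects everything that an earlier line selects. So $h$ is substitutable. Its fixed sets are the sets of size at most three.

The second step is a choice function $g$ on $U$. Call $\bar v$ the \emph{preferred} element of $\{v,\bar v\}$ if $v\in R$, and $v$ the preferred element if $v\in S$. For $A\subseteq U$, let $\pi(A)$ be the set of $v\in T$ such that $A$ meets $\{v,\bar v\}$. For each $v\in h(\pi(A))$, the function $g$ selects one element of $A\cap\{v,\bar v\}$, the preferred one if both are present. Substitutability of $g$ follows from that of $h$. So does outcast, because $g(A)\subseteq A'\subseteq A$ implies $h(\pi(A))\subseteq\pi(A')\subseteq\pi(A)$. The fixed sets of $g$ are the members of $\F$ and the clauses.

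The third step removes the clauses. Let $C=\{x,y,z\}$ be a clause with $x\in R$. We claim that
\begin{equation}\label{eq:clause}
g(A)=C\quad\Longleftrightarrow\quad C\subseteq A\text{ and }x\in g(A)\quad\Longleftrightarrow\quad C\subseteq A\subseteq C\cup\{\bar y,\bar z\}.
\end{equation}
The first statement implies the second, and the third implies the first by the definition of $g$. Assume the second. Since $h$ selects an element of $R$ from $\pi(A)$, we have $\pi(A)\cap S=\{y,z\}$. The element of $\pi(A)\cap R$ farthest from $p(y,z)=x$ is $x$ itself, so $\pi(A)\cap R=\{x\}$. Finally $\bar x\notin A$, because $\bar x$ is preferred. This proves (\ref{eq:clause}).

Define $f(A)=g(A)\cap S$ if $g(A)$ is a clause, and $f(A)=g(A)$ otherwise. The fixed sets of $f$ are the members of $\F$.

To check substitutability, let $A\subseteq B$, and let $f$ reject $x$ from $A$. If $g$ rejects $x$ from $B$, so does $f$. Otherwise $x\in g(B)$ and hence $x\in g(A)$. Then $g(A)$ is a clause $C$ with true variable $x$. By (\ref{eq:clause}) we have $g(B)=C$, and $f$ again rejects $x$ from $B$.

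To check outcast, let $f(B)\subseteq A\subseteq B$. If $g(B)\subseteq A$, then $g(A)=g(B)$ and so $f(A)=f(B)$. Otherwise $g(B)$ is a clause $\{x,y,z\}$ whose true variable $x$ is not in $A$. By (\ref{eq:clause}), $\{y,z\}\subseteq A\subseteq\{y,z,\bar y,\bar z\}$, and so $f(A)=\{y,z\}=f(B)$. Thus $\F$ is orderable by Lemma~\ref{lem:list}. \hfill $\Box$

\vskip0.2cm
In Theorem~\ref{thm:three}, $N$ is polynomial in $\abs{U}$. The case stressed in~\cite{CM} is that of exponential $N$. One might hope that orderability is easier there, since one can then afford to inspect all subsets of $U$. We show that it is not. A family on $U$ can encode a formula with $2^{\abs{U}}/\abs{U}^{O(1)}$ clauses. All but three alternatives will always be selected. They serve as an address, and each variable is stored as a preference between two of the remaining three at its own address.

A \emph{system} consists of a non-empty set $Z$ of variables, each with a \emph{type} in $\{0,1,2\}$, and a collection of \emph{constraints}, which are subsets of $Z$ of size two or three. We require that every variable lies in a constraint, that the variables of a constraint have different types, and that two constraints share at most one variable. The system is \emph{satisfiable} if some $\varphi:Z\to\{0,1\}$ is non-constant on every constraint.

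An \emph{addressing} in a set $W_0$ assigns a non-empty set $D_z\subseteq W_0$ to each $z\in Z$. We write $D_K=\bigcup_{z\in K}D_z$ and require that, for every subset $K$ of a constraint,
\begin{equation}\label{eq:address}
D_z\subseteq D_K\quad\text{only if}\quad z\in K.
\end{equation}

\begin{lemma}\label{lem:encode}
Given a system with an addressing in $W_0$, one can construct a complete family $\F$ with $\abs{U}=\abs{W_0}+8$ and $N\ge2^{\abs{U}}/8$ that is orderable if and only if the system is satisfiable. The time needed is polynomial in $\abs{Z}$ and $2^{\abs{U}}$.
\end{lemma}
\textit{Proof.} Let $\Pi$ be the vertex set of a new five-cycle, let $W=W_0\cup\Pi$, and let $U=W\cup V$, where $V=\{v_0,v_1,v_2\}$ is also new. Put $E_t=\{v_t,v_{t+1}\}$, with indices modulo three.

For $D\subseteq W$, let $Z(D)=\{z\in Z: D_z\subseteq D\}$. Call $D$ \emph{live} if $Z(D)$ is contained in a constraint and $D$ contains no two adjacent vertices of $\Pi$. Subsets of live sets are live. For live $D$, let $Z^*(D)=K$ if $Z(D)$ consists of at least two variables of a three-element constraint $K$, and let $Z^*(D)=Z(D)$ otherwise. Since two constraints share at most one variable, $Z^*$ is well defined and monotone on live sets. Let $\Gamma_D$ be the graph on $V$ that has the edge $E_t$ if and only if $Z^*(D)$ has a variable of type $t$.

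The family $\F$ consists of all subsets of $W$ and all sets $D\cup X$ such that $D$ is live and $X\subseteq V$ contains no edge of $\Gamma_D$. It is complete and contains all singletons. The bounds on $N$ and on the time are clear.

Suppose that $\varphi$ satisfies the system. For live $D$ and $z\in Z^*(D)$ of type $t$, put $v_t>_Dv_{t+1}$ if $\varphi(z)=1$, and $v_{t+1}>_Dv_t$ if $\varphi(z)=0$. This orientation of $\Gamma_D$ is a strict partial order. Indeed, if $\Gamma_D$ has at least two edges, then $Z^*(D)$ is a constraint and $\varphi$ is not constant on it. So a triangle is not oriented cyclically, and the middle vertex of a two-edge path is above both ends or below both ends. By the monotonicity of $Z^*$, the order $>_D$ contains $>_{D'}$ whenever $D'\subseteq D$.

For $D\subseteq W$ and $X\subseteq V$, let $f(D\cup X)$ consist of $D$ and, if $D$ is live, the $>_D$-maximal elements of $X$. Enlarging $D$ or $X$ preserves every rejection. Deleting rejected elements leaves $D$ unchanged and, for live $D$, also the maximal elements of $X$. So $f$ is path independent, and its fixed sets are the members of $\F$.

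Conversely, let $f$ be any path independent function with fixed sets $\F$. We first show that $f(U)=W$. Suppose that $f(U)$ contains some $v\in V$. Then $v$ is never rejected. The map $A\mapsto f(A+v)-v$ is a path independent function on $\Pi$, and its fixed sets are the live subsets of $\Pi$. Since $\Pi$ contains no address, they form the pentagon family, which is impossible. So $f(U)\subseteq W$, and $f(U)=f(W)=W$. In particular, no element of $W$ is ever rejected.

Let $z$ have type $t$. By (\ref{eq:address}), $Z(D_z)=\{z\}$, and so $D_z\cup E_t\notin\F$. Hence some $r_z\in E_t$ is rejected from $D_z\cup E_t$. Put $\varphi(z)=1$ if $r_z=v_{t+1}$, and $\varphi(z)=0$ if $r_z=v_t$.

Suppose that $\varphi$ is constant on a constraint $K$. By (\ref{eq:address}), $D_K$ is live and $Z^*(D_K)=K$. The elements $r_z$, $z\in K$, are distinct, and all of them are rejected from $D_K\cup V$. If $\abs{K}=3$, then $f(D_K\cup V)=D_K$. Outcast gives $f(D_K+v_0)=D_K$, although $D_K+v_0\in\F$. If $\abs{K}=2$, the types in $K$ are $t$ and $t+1$ for some $t$. The two elements $r_z$ are $v_{t+1}$ and one of $v_t,v_{t+2}$. The latter remains rejected when $v_{t+1}$ is deleted, although $D_K\cup\{v_t,v_{t+2}\}\in\F$. Both cases are contradictory, so $\varphi$ satisfies the system. \hfill $\Box$

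\vskip0.2cm
It remains to find short addresses. We lay out the formula in the $d$-dimensional cube, whose vertices are the subsets of $\{1,\dots,d\}$. For this we use the routing theorem of Bene\v{s} and Waksman~\cite{Benes,Waksman}; see~\cite[Section 3.2]{Leighton}. Given a permutation $\sigma$ of the vertices, one can compute, in time polynomial in $2^d$, a walk of $2d$ steps from each vertex $Q$ to $\sigma(Q)$. Each step stays in place or adds or removes one element, and no two walks are at the same vertex at the same time.

\begin{lemma}\label{lem:route}
A 3-CNF formula with $m$ clauses can be transformed in polynomial time into a system that is satisfiable if and only if the formula is, together with an addressing in a set $W_0$ with $\log_2m\le\abs{W_0}\le\log_2m+O(\log\log m)$.
\end{lemma}
\textit{Proof.} Replace each clause $l_1\vee l_2\vee l_3$ by the triples $(l_1,l_2,w)$ and $(\neg w,l_3,u)$. Here $w$ is a new variable for this clause, and $u$ is one new variable shared by all clauses. The formula is satisfiable if and only if some assignment is non-constant on all triples. Indeed, by complementing we may assume $u=0$, and then a suitable $w$ exists exactly if the clause is true.

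Let $d=\lceil\log_2 2m\rceil$, and place the $2m$ triples at distinct vertices of the cube. For each triple, create three \emph{terminal} variables at its vertex, of types $0,1,2$, one for each occurrence of a literal. They form a constraint.

List the occurrences of each Boolean variable, and request a connection from each occurrence to the next. Divide the requests into nine classes according to the types of their two terminals. Within a class, no two requests start at the same vertex or end at the same vertex. So the class extends to a permutation, and the routing theorem gives a walk for each request. If the two occurrences have opposite signs, append one stationary step to the walk.

For every walk, create a new variable for each time other than the first and the last, located where the walk is at that time. With the two terminals these variables form a path. Make each two consecutive variables of the path a constraint, and assign types to the new variables greedily so that neighbors differ. A path of even length forces its terminals to be equal, and a path of odd length forces them to differ. We have obtained a system that is satisfiable if and only if the formula is.

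Let $\pos(z)$ be the vertex at which $z$ is located. The variables of a constraint lie at one vertex or at two adjacent vertices. Each vertex carries at most $18d+3$ variables, which we number. The \emph{label} of $z$ consists of its number, the size of $\pos(z)$, and the sum of the elements of $\pos(z)$. There are $O(d^4)$ labels.

We encode the labels by a superimposed code, following Kautz and Singleton~\cite{KS}. Let $\lambda=O(\log d)$ be a positive multiple of three such that there are at most $2^\lambda$ labels. Among the $64^\lambda$ words of length $\lambda$ over $64$ letters, at most $2^\lambda\cdot64^{2\lambda/3}=32^\lambda$ agree with a given word in $\lambda/3$ or more places. So we can greedily assign words to the labels, in time polynomial in $d$, such that any two agree in fewer than $\lambda/3$ places. Regard a word as a set of $\lambda$ pairs (place, letter). Then no assigned word is covered by three others.

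Let $W_0$ consist of $1,\dots,d$ and the $64\lambda$ pairs. It has the required size. Let $D_z$ be the union of $\pos(z)$ and the word of the label of $z$.

To verify (\ref{eq:address}), let $K$ be a subset of a constraint and $D_z\subseteq D_K$. The word of $z$ is covered by the at most three words of $K$, so $z$ has the same label as some $y\in K$. Let $Q=\bigcup_{x\in K}\pos(x)$. Both $\pos(y)$ and $\pos(z)$ are subsets of $Q$, and $\pos(y)$ misses at most one element of $Q$. As the two sets have the same size and the same sum, they are equal. Since $y$ and $z$ also have the same number, $z=y$. \hfill $\Box$

\vskip0.2cm
By the sparsification lemma~\cite{IPZ}, the Exponential Time Hypothesis implies that satisfiability of 3-CNF formulas with $m$ clauses cannot be decided in time $2^{o(m)}$.

\begin{theorem}\label{thm:eth}
Orderability of a complete family with $N$ members can be decided in time $2^{O(N\log N)}$. It is NP-complete even for families with $N\ge2^{\abs{U}}/8$. There is a constant $c$ such that, under the Exponential Time Hypothesis, it cannot be decided for these families in time $2^{O(N/\log^cN)}$.
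\end{theorem}
\textit{Proof.} For the upper bound, run the test of~\cite{CM} on all $N!$ orders; recall that $\abs{U}<N$. Lemmas~\ref{lem:encode} and~\ref{lem:route} turn a 3-CNF formula with $m$ clauses into a family with $N\ge2^{\abs{U}}/8$ that is orderable exactly if the formula is satisfiable. For a suitable constant $c$ and all large $m$,
\[ m\le N\le2^{\abs{U}}\le m\log^{c-1}m. \]
So the reduction takes polynomial time, which proves NP-hardness. Moreover, $N/\log^cN\le m/\log m$. An algorithm with running time $2^{O(N/\log^cN)}$ would therefore decide satisfiability in time $2^{o(m)}$. \hfill $\Box$

\vskip0.2cm
\noindent\textbf{Remarks.}
The papers~\cite{HIK,ABH,CM} take the order as part of the input, and we know of no earlier study of orderability. The closest results concern particular choice rules under complete feasibility constraints. The greedy rule is path independent for every priority order exactly if the family is a matroid, and for a suitable priority order if the family is given by one knapsack constraint; see Ehlers and Yenmez~\cite{EY} and the references there. These families are thus orderable. For every complete family, the rule that selects the longest feasible prefix in a priority order is substitutable~\cite[Lemma 3]{EY}, and its fixed sets are the members of the family. This rule can violate outcast. The obstructions found here therefore depend on the requirement that the choices come from a list.

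If all conflicts are pairs, a family is orderable exactly if $G$ is a comparability graph. This follows from Lemma~\ref{lem:necessary} and the classical fact that choosing the maximal elements of a partial order is path independent~\cite{Plott}. Theorem~\ref{thm:two} shows that a capacity changes the answer. The independent sets of a six-cycle form an orderable family, but those of size at most two do not.

The graphs of Theorem~\ref{thm:two} are the weakly triangulated comparability graphs, which were related to totally balanced matrices in~\cite{EHSS}. Lemma~\ref{lem:removable} uses the same connection. Lemma~\ref{lem:extend} is close in spirit to the known extensions of totally balanced hypergraphs to maximal ones~\cite{Lehel} and to systems in which every set has at most two lower covers~\cite{CBP}. Here the extension also has to preserve a prescribed partial order.

Through~\cite{Koshevoy}, orderable families are the families of convexly independent sets of convex geometries. Theorems~\ref{thm:three} and~\ref{thm:eth} thus apply to the recognition of these families as well. Our results do not settle the complexity of orderability when the list must also be size monotone, that is, when $A\subseteq B$ must imply $\abs{f(A)}\le\abs{f(B)}$.

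\end{document}
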